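# Beating Brute Force for Bus Routing on Paths with Consistent Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Multi Bus Stop Problem, $k$ stops are placed in an $n$-vertex network for agents who walk to a stop, ride once, and walk on. We consider the total travel time on paths. If every agent has its own walking costs, a reduction of Deltl et al. shows that the exponent of the $n^{k+O(1)}$-time brute-force algorithm is optimal up to a constant factor under the Exponential Time Hypothesis (ETH). We ask whether this remains true when all agents have the same walking costs. It does not: we give an exact algorithm with exponent $O(k/\log k)$. This is optimal up to one logarithmic factor, since ETH excludes exponent $o(k/\log^2 k)$ even for unit walking costs. With two walking cost functions, ETH excludes exponent $o(k/\log k)$. The algorithm rests on a tight $O(k/\log k)$ bound on the treewidth of a graph that records which stops influence each other.

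## 1 Introduction

Suppose that a planner must choose $k$ stops along a fixed corridor. The bus is fast on some stretches, while on congested stretches it is quicker to walk. A passenger who takes a single ride may therefore pass several stops on foot before boarding. As a result, the value of one stop can depend on stops far away from it. This situation is captured by the following problem of Deltl, Komusiewicz, Rostalsky, Schröder, and Staus [9], which extends models of Reza et al. [17] and of Proissl and Koch [16].

> **Multi Bus Stop Problem (MBSP)**
> **Input:** A graph with nonnegative bus edge weights $w_b$, an integer $k$, and a set $A$ of agents. Agent $a$ has a start $s_a$, a destination $t_a$, and nonnegative walking weights $w_a$.
> **Task:** Find a sequence of $k$ stops that minimizes the objective function.

A *trip* consists of walking to a stop, riding along the route in either direction to a stop (possibly the same one), and walking to the destination. The objective $f_{\text{time}}$ sums the costs of the agents' cheapest trips. In $g_{\text{time}}$, an agent may also walk directly. Agent weights are *consistent* if all $w_a$ are equal, and *unit* if this common function is constant.

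For arbitrary agent weights on paths, Deltl et al. reduce from Independent Set with a linear change of the parameter. Hence ETH excludes time $F(k)\cdot|I|^{o(k)}$, where $|I|$ is the input size [8]. They leave the complexity of both objectives on paths open for consistent and for unit weights.

We ask a quantitative question: *how much of the brute-force exponent does consistency save?* The answer is at least a factor of order $\log k$ and, under ETH, at most a factor of order $\log^2 k$.

### 1.1 Our Results

The table concerns paths and holds for both $f_{\text{time}}$ and $g_{\text{time}}$.

| Agent weights | Exponent achieved | Exponent excluded by ETH |
|---|---|---|
| unit or consistent | $O(k/\log k)$, Theorem 2 | $o(k/\log^2k)$, Theorem 6 |
| two distinct functions | $k+O(1)$, brute force | $o(k/\log k)$, Theorem 6 |
| arbitrary | $k+O(1)$, brute force | $o(k)$, from [9] |

Thus, under ETH, consistent weights are strictly easier than arbitrary weights, although none of the four open cases is fixed-parameter tractable. The middle row concerns a model proposed in the conclusion of [9].

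The algorithm guesses which ride is best between each pair of stops, without guessing where the stops are. The objective then becomes a sum of terms that each involve few stops. We show that the graph formed by these terms has treewidth $O(k/\log k)$, and that this bound is tight (Proposition 10).

The gap in the first row is the logarithmic factor in Marx's lower bound for constraint satisfaction [15]. Indeed, an algorithm with exponent $o(k/\log k)$ would solve constraint satisfaction on a family of expanders with an exponent sublinear in the treewidth.

### 1.2 Further Related Work

Proissl and Koch [16] obtain polynomial time by fixing each agent's boarding and exit indices in advance. Bullinger, Elkind, and Latifian [5] give a polynomial-time dynamic program on a line when riding costs a fixed fraction of walking. Their extension to inhomogeneous roads [5, Theorem 3.3] lets agents walk the stretches on which the bus is slower. We read this as allowing agents to board again. For a single ride, Theorem 6 excludes polynomial time under ETH.

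Finding a best ride is a range maximum-sum segment query [6]. Gawrychowski and Nicholson [13] showed that the answers to all such queries can be encoded in linearly many bits. Lemma 5(b) is their bound, which our decomposition also yields.

Trading bundles of crossings for genus is known from bundled drawings [1]. Our treatment of the remaining crossings follows Dujmović, Eppstein, and Wood [10], and choosing a cheap scale by averaging is in the spirit of Valiant's depth reduction [18]. The lower bounds use monotone expanders [4, 12] and a standard way of separating two sequences by reversals [2]. Lower bounds of order $k/\log k$ for treewidth and $k/\log^2 k$ for the exponent also occur in permutation pattern counting [14].

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $[i,j]=\{i,\dots,j\}$. Logarithms are binary, and arithmetic on weights has unit cost.

**Paths and Savings.** The path has vertices $1,\dots,n$. Let $d_a$ and $d_b$ be the distances under $w_a$ and $w_b$. By symmetry, assume $s_a\le t_a$. Visiting the stops from left to right makes every ride a shortest path, and additional stops never hurt. We therefore assume $2\le k\le n$ and regard a route as a set of stops $x_1<\dots<x_k$.

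A trip via stops $u,v$ costs $d_a(s_a,u)+d_b(u,v)+d_a(v,t_a)$. If $u>v$, exchanging them does not increase this cost. Define the *height* $\varphi_a(v)=d_a(1,v)-d_b(1,v)$. For $u\le v$, the trip costs
$$d_a(s_a,u)+d_a(u,v)+d_a(v,t_a)-\bigl(\varphi_a(v)-\varphi_a(u)\bigr).\tag{1}$$
The *saving* $\sigma_a$ is the maximum of $\varphi_a(v)-\varphi_a(u)$ over stops with $s_a\le u\le v\le t_a$. It is $0$ if there are no such stops.

**Lemma 1.**
*(a) If $s_a$ and $t_a$ are stops, the cheapest trip costs $d_a(s_a,t_a)-\sigma_a$.*
*(b) If $w_a(e)\ge\max\varphi_a-\min\varphi_a$ for all edges $e$, then $a$ contributes $d_a(s_a,t_a)-\sigma_a$ to $g_{\text{time}}$. If in addition a stop lies in $[s_a,t_a]$, it contributes the same to $f_{\text{time}}$.*

*Proof.* For (a), projecting $u$ and $v$ onto $[s_a,t_a]$ gives stops and increases none of the three distances. Now apply (1). For (b), a trip that leaves $[s_a,t_a]$ traverses an outside edge twice. By (1), it is no cheaper than walking directly. ∎

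**Rides and Plans.** For a vector $y\in\mathbb R^k$, a *ride in $[i,j]$* is a pair $(p,q)$ with $i\le p\le q\le j$. Its *gain* is $y_q-y_p$, and a ride of maximum gain is *best*. A *plan* $P$ assigns a ride $P(i,j)$ in $[i,j]$ to all $i\le j$. It is *optimal for $y$* if all these rides are best.

Call $y$ *generic* if its entries are linearly independent over $\mathbb Q$. For generic $y$, let $P_y(i,j)$ be the unique best ride if its gain is positive, and $(i,i)$ otherwise. Generic vectors are dense and there are finitely many plans. Hence every vector has an optimal plan of the form $P_y$ with $y$ generic.

For $P(i,j)=(p,q)$, let $\ell_{i,j}$ be the linear form $Y_q-Y_p$. An interval $[i,j]$ with $j\ge i+2$ is *critical* if
$$\ell_{i,j}+\ell_{i+1,j-1}\ne\ell_{i+1,j}+\ell_{i,j-1}.$$
Its *support* consists of $i$, $j$, and the indices of the variables in these four forms. Its *scope* is the support together with $i+1$ and $j-1$. The *interaction graph* $H_P$ has vertex set $[k]$, all edges $\{i,i+1\}$, and a clique on the scope of each critical interval.

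**Treewidth and Lower Bounds.** For a fixed graph $H$, the problem $\mathrm{CSP}(H)$ gives a nonempty relation $C_e\subseteq[N]^2$ for each edge $e$. It asks for an assignment $V(H)\to[N]$ that satisfies all relations. A bipartite graph with ordered sides $V_1,V_2$ is *3-monotone* if its edges can be partitioned into three order-preserving matchings. We use three known results.

- **(F1)** A graph with $M$ vertices and Euler genus $g$ has treewidth at most $2\sqrt{(2g+3)M}$ [11].
- **(F2)** Under ETH, there is a $\delta>0$ such that for no fixed $H$ of treewidth $t\ge2$ can $\mathrm{CSP}(H)$ be solved in time $O(N^{\delta t/\log t})$ [15]; see [7] for this formulation.
- **(F3)** For some $\epsilon>0$, there are infinitely many 3-monotone graphs with $|V_1|=|V_2|$ in which every $X\subseteq V_1$ with $|X|\le|V_1|/2$ has at least $(1+\epsilon)|X|$ neighbors [12].

## 3 Minimizing Time with Consistent Weights

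**Theorem 2.** *MBSP with objective function $f_{\text{time}}$ or $g_{\text{time}}$ can be solved in $n^{O(k/\log k)}\cdot|A|$ time on paths with consistent agent weights.*

We write $d$ and $\varphi$ for the common walking distance and height. We first show that fixing a plan makes the objective local.

**Lemma 3.** *For either objective and every plan $P$, there is a function $F_P$ of $x_1<\dots<x_k$ with the following properties.*

*(a) $F_P(x)$ is at least the objective value of $x$. Equality holds if $P$ is optimal for $(\varphi(x_1),\dots,\varphi(x_k))$.*

*(b) $F_P$ is a sum of $O(k^2)$ terms. Each depends only on the stops in one clique of $H_P$ and can be evaluated in $O(|A|)$ time.*

*Proof.* For $i\le j$, let
$$D(i,j)=D(j,i)=d(x_i,x_j)-\ell_{i,j}(\varphi(x_1),\dots,\varphi(x_k)).$$
This is the cost of traveling between $x_i$ and $x_j$ with the ride $P(i,j)$.

For an index interval $J$ and a vertex $v$, let $N_J(v)$ contain the largest $i\in J$ with $x_i\le v$ and the smallest $i\in J$ with $x_i>v$, as far as they exist. For an agent from $s$ to $t$, define
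$$e(i,j)=d(s,x_i)+D(i,j)+d(x_j,t),\qquad c(J)=\min_{i\in N_J(s),\ j\in N_J(t)}e(i,j).$$
For $g_{\text{time}}$, include the option $d(s,t)$ in this minimum if no $i\in J$ has $s<x_i\le t$. Set $c(\emptyset)=0$, and let $F_P$ be the sum of $c([1,k])$ over all agents.

(a) Every option is the cost of a permitted journey, which gives the inequality. Now let $P$ be optimal. Any trip passes some $x_i$ with $i\in N_{[1,k]}(s)$ on its first walk and some $x_j$ with $j\in N_{[1,k]}(t)$ on its last walk. By Lemma 1(a), it costs at least $e(i,j)$. For $g_{\text{time}}$, the direct option is omitted only when the direct walk passes a stop and is thus itself a trip.

(b) By telescoping, $c([1,k])=\sum_{i\le j}\Delta(i,j)$, where
$$\Delta(i,j)=c([i,j])-c([i+1,j])-c([i,j-1])+c([i+1,j-1]).$$
For $j\le i+1$, this depends only on $x_i$ and $x_j$. For $j\ge i+2$, there are two cases.

*Case 1: $x_{i+1}\le s$ or $t<x_{j-1}$.* Removing $i$, respectively $j$, changes none of the options. Hence $\Delta(i,j)=0$.

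*Case 2: $s<x_{i+1}\le x_{j-1}\le t$.* The direct option is absent in all four terms. Let $S=\{i\}$ if $s<x_i$, and $S=\{i,i+1\}$ otherwise. Let $T=\{j\}$ if $x_j\le t$, and $T=\{j-1,j\}$ otherwise. The four terms are the minima of $e$ over
$$S\times T,\qquad\{i+1\}\times T,\qquad S\times\{j-1\},\qquad\{i+1\}\times\{j-1\}.$$
If $[i,j]$ is not critical, then $e$ has the form $e_1(i')+e_2(j')$ on $\{i,i+1\}\times\{j-1,j\}$, and so $\Delta(i,j)=0$.

If $[i,j]$ is critical, both the case distinction and the four minima depend only on the stops in its scope. Summing each $\Delta(i,j)$ over the agents proves (b). ∎

To bound the treewidth of $H_P$, we use drawings in which all crossings arise from reversing bundles of edges. A *twist of width $\ell$* is a disc without vertices through which $\ell$ edges pass, entering on one side and leaving on the other side in reverse order. A *twisted drawing* is a drawing in the plane whose crossings all lie in pairwise disjoint twists.

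**Lemma 4.** *A graph with at most $M$ vertices that has a twisted drawing of total width at most $M$ has treewidth $O(M/\log M)$.*

*Proof.* For a power of two $\theta$, let $\Phi(\theta)=\sum\min(\theta,\ell^2/\theta)$, where the sum runs over the widths $\ell$ of the twists. By two geometric series, a twist contributes at most $4\ell$ to $\sum_\theta\Phi(\theta)$. Thus some $\theta$ between $M^{1/3}$ and $M^{2/3}$ has $\Phi:=\Phi(\theta)=O(M/\log M)$.

Replace every twist of width greater than $\theta$ by a crosscap, through which its edges pass without crossing. This takes at most $\Phi/\theta$ crosscaps. Draw every other twist with $\binom\ell2$ crossings and turn these into dummy vertices, of which there are at most $\theta\Phi$. By (F1), the resulting graph has treewidth at most
$$2\sqrt{(2\Phi/\theta+3)(M+\theta\Phi)}=2\sqrt{2\Phi^2+O(M^{5/3})}=O(M/\log M).$$
Orient the original edges arbitrarily. In every bag, replace each dummy vertex by the tails of its two edges. This gives a tree decomposition of the original graph with bags at most twice as large. ∎

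The next lemma is the central step.

**Lemma 5.** *Let $y\in\mathbb R^k$ be generic and let $P=P_y$.*
*(a) $H_P$ has treewidth $O(k/\log k)$.*
*(b) $P$ can be recovered in polynomial time from a string of $O(k)$ bits.*

*Proof.* By appending one entry, we may assume that $y_k$ is the largest entry. Let $G(i,j)$ be the gain of $P(i,j)$. By genericity, we may test criticality with the numbers $G(i,j)$ in place of the forms $\ell_{i,j}$.

Call $J=[a,b]$ a *ramp* if $y_b$ is its largest entry. A ramp has two lists.

- $L(J)$ lists the distinct rides among $P(a,a),P(a,a+1),\dots,P(a,b)$, in this order. Its last ride goes from the minimum of $J$ to $b$.
- $R(J)$ lists in increasing order the indices $i\in J$ for which $y_i$ is the smallest entry of $[i,b]$.

If $a<b$, let $p$ be the position of the largest entry of $[a,b-1]$. We *split* $J$ into the ramps $J_1=[a,p]$ and $J_2=[p+1,b]$. Starting from $[1,k]$, this gives $k-1$ splits in total.

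*Critical intervals across a split.* Write
$$R(J_1)=(m_r,\dots,m_0),\qquad L(J_2)=(\rho_0,\dots,\rho_s).$$
Here $m_0=p$, $\rho_0=(p+1,p+1)$, and $\rho_s=(q,b)$, where $q$ is the position of the minimum of $J_2$.

Put $\mu_t=y_p-y_{m_t}$. Let $\gamma_u$ be the gain of $\rho_u$, except that $\gamma_s=y_p-y_q$ if $s\ge1$. All entries of $J_2$ other than $y_b$ lie below $y_p$. Therefore
$$0=\mu_0<\dots<\mu_r\qquad\text{and}\qquad0=\gamma_0<\dots<\gamma_s.$$
By genericity, the two sequences have no positive value in common.

For $i\in J_1$, let $m_{t(i)}$ be the position of the minimum of $[i,p]$. For $j\in J_2$, let $\rho_{u(j)}=P(p+1,j)$. Set $t(p+1)=u(p)=0$. For $i\in[a,p+1]$ and $j\in[p,b]$ with $i\le j$ and $i<b$, we have
$$G(i,j)=\max(\mu_{t(i)},\gamma_{u(j)})+\begin{cases}y_b-y_p&\text{if }j=b,\\0&\text{otherwise.}\end{cases}\tag{2}$$
Indeed, for $j<b$, a ride from $J_1$ into $J_2$ is improved by ending it at $p$. For $j=b$, the best ride goes from the minimum of $[i,b]$ to $b$. In both cases, the variables of $\ell_{i,j}$ have their indices in $\{p,m_{t(i)}\}\cup\rho_{u(j)}$.

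Now let $[i,j]\subseteq J$ be critical with $i\le p<j$, and put $t=t(i)$ and $u=u(j)$. By (2), we must have $t(i+1)=t-1$ and $u(j-1)=u-1$. Hence $i=m_t$, and $\rho_u$ ends at $j$. Moreover, the open real intervals $(\mu_{t-1},\mu_t)$ and $(\gamma_{u-1},\gamma_u)$ intersect, because otherwise the same argument of the maximum in (2) would win in all four terms. The support of $[i,j]$ is contained in
$$X_{t,u}=\{p,m_{t-1},m_t\}\cup\rho_{u-1}\cup\rho_u.$$

Order the pairs $(t,u)$ with intersecting intervals by the position of the intersection, and put $(0,0)$ in front. We call this sequence the *staircase* and denote its last pair by $(\alpha,\beta)$. If $r=0$ or $s=0$, it consists of $(0,0)$ alone. Otherwise it continues with $(1,1)$, and each further step raises one coordinate by one.

By (2), the lists of $J$ are as follows.

*Case A: the minimum of $J$ lies in $J_1$.* Then $\beta=s$ and
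$$L(J)=L(J_1),\,(m_r,b),\qquad R(J)=m_r,\dots,m_\alpha,\,R(J_2).$$

*Case B: the minimum of $J$ lies in $J_2$.* Then $\alpha=r$ and
$$L(J)=L(J_1),\,\rho_{\max(\beta,1)},\dots,\rho_s,\qquad R(J)=R(J_2).$$

In both cases, the entries $m_0,\dots,m_{\alpha-1}$ and $\rho_0,\dots,\rho_{\beta-1}$ leave the lists, and at most one entry is created. The $k$ singleton ramps have $2k$ entries together. Summing over all splits gives
$$\sum(\alpha+\beta)\le3k.\tag{3}$$

*Proof of (b).* Record the binary tree of splits and, for each split, its case and the steps of its staircase. By (3), this takes $O(k)$ bits. Working from the leaves upward, these data determine the lists and the relative order of all $\mu_t$ and $\gamma_u$. By (2), they determine $P(i,j)$ for all $i\le p<j$ at every split.

*A host graph.* For (a), we construct for each ramp $J$ a graph $\Gamma(J)$ whose nodes are labeled by at most seven indices from $J$. It has the following properties.

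1. For each index in $J$, the nodes whose labels contain it induce a nonempty connected subgraph.
2. Each pair $\{i,i+1\}\subseteq J$ and the support of each critical subinterval of $J$ is contained in a label.
3. Each entry of $L(J)$ and of $R(J)$ has its own node, called its *port*, whose label is this entry.

For $J=\{a\}$, take two adjacent ports labeled $\{a\}$. Otherwise, take the disjoint union of $\Gamma(J_1)$, $\Gamma(J_2)$, and a path whose nodes are the pairs of the staircase. Label $(0,0)$ by $\{p,p+1\}$ and every other pair $(t,u)$ by $X_{t,u}$. Then add the following.

- For $0\le t\le\alpha$, join the port of $m_t$ to the first pair with first coordinate $t$.
- For $0\le u\le\beta$, join the port of $\rho_u$ to the first pair with second coordinate $u$.
- In Case A, create the port of $(m_r,b)$. Join it to the last ports of $L(J_1)$ and $L(J_2)$, which belong to $(m_r,p)$ and $(q,b)$.

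The staircase nodes whose labels use $m_t$ form a subpath adjacent to the port of $m_t$, and the same holds for $\rho_u$. Each index in the label of the new port occurs in an adjacent label. This proves Property 1. Properties 2 and 3 follow from the analysis above.

*The drawing.* We give $\Gamma(J)$ a twisted drawing in a rectangle. We also maintain disjoint curves, called *leads*, that avoid the drawing. They join the ports of $L(J)$ to the left side and the ports of $R(J)$ to the right side, in list order from bottom to top. This is trivial for singletons.

For a split, place the rectangle of $J_1$ on the left and that of $J_2$ on the right. Draw the staircase vertically between them, with $(0,0)$ on top.

The leads of $m_0,\dots,m_\alpha$ are the highest on the right side of the left rectangle and appear from top to bottom. So they extend to the staircase without crossings. The leads of $\rho_0,\dots,\rho_\beta$ are the lowest on the left side of the right rectangle and appear from bottom to top. They reach the staircase through one twist of width $\beta+1$.

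Continue the surviving leads of $R(J_1)$ below the staircase, the twist, and the right rectangle. Continue the surviving leads of $L(J_2)$ above the twist, the staircase, and the left rectangle. Among these ports, only $m_\alpha$ and $\rho_\beta$ may need both an edge and a lead, and the two can run side by side.

In Case A, no lead of $L(J_2)$ survives. We place the new port above the left rectangle. Its two edges run just above the highest leads of $L(J_1)$ and $L(J_2)$, and its own lead becomes the highest on the left. In both cases, the leads have the required order.

*Proof of (a).* By (3), $\Gamma([1,k])$ has at most $2k+\sum(\alpha+\beta+2)\le7k$ nodes, and its twists have total width at most $4k$. By Lemma 4, it has a tree decomposition of width $O(k/\log k)$.

In every bag, replace each node by its label. By Properties 1 and 2, the result is a tree decomposition on $[k]$ that covers all consecutive pairs and all supports. Finally, add $i-1$ and $i+1$, where they exist, to every bag containing $i$. The bags containing a given index remain connected because consecutive indices share a bag. Now all scopes are covered, and the bag size has grown by a factor of at most 21 in total. ∎

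*Proof of Theorem 2.* Decode all $2^{O(k)}$ strings of the length given by Lemma 5(b), discarding those that do not yield a plan. For each plan $P$, compute an optimal tree decomposition of $H_P$ in $2^{O(k)}$ time [3]. Discard $P$ if the width exceeds the bound of Lemma 5(a).

For each remaining plan, minimize $F_P$ by the standard dynamic program over the tree decomposition, whose table stores the positions of the stops in a bag. This is possible because each term of $F_P$ and each constraint $x_i<x_{i+1}$ is covered by a bag. Return the solution of smallest value.

By Lemma 3(a), no plan underestimates the objective. For an optimal route, some plan $P_y$ with generic $y$ evaluates it exactly, and this plan is not discarded. Hence the output is optimal. The running time is $2^{O(k)}n^{O(k/\log k)}|A|$, and $2^k=k^{k/\log k}\le n^{k/\log k}$. ∎

## 4 Hardness with One or Two Weight Functions

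We now show that the twists in the preceding proof can carry information, so that the exponent cannot be improved much.

**Theorem 6.** *Assume ETH. For no function $F$ can MBSP on paths with objective function $f_{\text{time}}$ or $g_{\text{time}}$ be solved*
*(a) in $F(k)\cdot|I|^{o(k/\log^2k)}$ time with unit agent weights, or*
*(b) in $F(k)\cdot|I|^{o(k/\log k)}$ time with two distinct agent weight functions.*

Both reductions use an intermediate problem. A *skeleton* is a sequence of items $1,\dots,K$, each of which is a *pin* or a *zone*. It has one or two *profiles* $\eta\in\mathbb Z_{\ge0}^K$, which assign heights to the items. Every zone $z$ lies between two pins, with $\eta_{z-1}<\eta_z<\eta_{z+1}$ in the first profile.

Every zone $z$ also has a sign $\varepsilon_z\in\{-1,1\}$, and there are *links* $z\to z'$ between zones of opposite signs. Each link must be *valid* in one of the profiles, in the following sense.

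- If $z<z'$, every best ride in $[z,z']$ goes from $z$ to a pin, and every best ride in $[z+1,z']$ goes from a pin to $z'$.
- If $z'<z$, every best ride in $[z',z]$ goes from a pin to $z$, and every best ride in $[z',z-1]$ goes from $z'$ to a pin.

In the *selection problem*, each zone $z$ has a nonempty set of *candidates* $c=(\mathrm{in}(c),\mathrm{out}(c))\in[N]^2$. We ask for one candidate $c_z$ per zone such that $\mathrm{out}(c_z)=\mathrm{in}(c_{z'})$ for every link $z\to z'$.

**Lemma 7.** *For either objective, the selection problem reduces to MBSP on a path with $K\le k\le2K$, in time polynomial in $N$, $K$, and the largest height. With one profile, the agent weights are unit. With two profiles, there are at most two agent weight functions.*

*Proof.* Let $Q=8KN^3$. For a candidate $c$ of zone $z$, put $h(c)=\varepsilon_z\mathrm{in}(c)$ and $o(c)=\varepsilon_z\mathrm{out}(c)$.

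*The path.* Replace each pin $x$ by two vertices with heights $Q\eta_x$ and $Q\eta_x+1$. Replace each zone $z$ by its candidates, sorted by nondecreasing $o(c)$, and give $c$ the height $Q\eta_z+h(c)$. This defines a function $\varphi^j$ for each profile $j$. Let $Z$ be the largest difference between two values of one such function. For $e=\{v,v+1\}$, set
$$w_1(e)=3Z,\qquad w_b(e)=3Z-\varphi^1(v+1)+\varphi^1(v),$$
$$w_2(e)=w_b(e)+\varphi^2(v+1)-\varphi^2(v),$$
where $w_2$ is needed only if there is a second profile. All weights are at least $Z$, and an agent with weights $w_j$ has height function $\varphi^j$ up to a constant. By Lemma 1(b), minimizing $g_{\text{time}}$ means maximizing the total saving.

Call a stop set *regular* if it consists of all pin vertices and one candidate $c_z$ from each zone. Let $k$ be the size of a regular set. For now, we consider only regular sets and allow nonnegative rational numbers of agents.

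*Link agents.* Consider a link $z\to z'$. Its agents use the weights of a profile in which it is valid. Since $Q>4N$, a best ride among the stops of consecutive items corresponds to a best ride in that profile.

If $z<z'$, add agents that end at the last candidate of $z'$ and start in $z$, such that exactly $N+o(c)$ of them start at or before $c$. This is possible by the order of the candidates. By validity, $N+o(c_z)$ of them save a constant minus $h(c_z)$, and the others save a constant plus $h(c_{z'})$.

If $z'<z$, add agents that start at the first candidate of $z'$ and end in $z$, such that exactly $N-o(c)$ of them end at or after $c$. Then $N-o(c_z)$ of them save a constant plus $h(c_z)$, and the others save a constant minus $h(c_{z'})$.

In both cases, their total saving is a function of $c_z$, plus a function of $c_{z'}$, plus
$$-o(c_z)h(c_{z'})=\mathrm{out}(c_z)\,\mathrm{in}(c_{z'}).$$

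*Correction agents.* All further agents have weights $w_1$. We show how to add any function $\psi(c_z)$ to the total saving, up to a constant. Let $c^1,\dots,c^r$ be the candidates of $z$ in path order, so $r\le N^2$, and suppose that $c^j$ is selected. Put
$$a_j=Q(\eta_z-\eta_{z-1})+h(c^j)-1,\qquad b_j=Q(\eta_{z+1}-\eta_z)-h(c^j).$$
An agent from the first vertex of pin $z-1$ to $c^i$ saves $1+a_j$ if $j\le i$, and $1$ otherwise. An agent from $c^i$ to the last vertex of pin $z+1$ saves $1+b_j$ if $j\ge i$, and $1$ otherwise.

Up to a constant, we can thus add $a_j\lambda_j+b_j\lambda'_j$ for any nonnegative sequences with $\lambda$ nonincreasing and $\lambda'$ nondecreasing. With $B=4\max|\psi|+1$, choose
$$\lambda_j=\frac{B(r+1-j)}{a_j},\qquad\lambda'_j=\frac{Bj+\psi(c^j)}{b_j}.$$
Consecutive numerators change in the required direction by a factor of at least $1+1/(2r)$. Denominators differ by a factor of at most $1+2N/(Q-N-1)\le1+1/(2N^2)$. So both sequences are monotone as required, and we add $B(r+1)+\psi(c^j)$.

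We choose these corrections so that, for a known constant $C$, the total saving of a regular set is
$$C-\tfrac12\sum_{z\to z'}\bigl(\mathrm{out}(c_z)-\mathrm{in}(c_{z'})\bigr)^2.$$

*Rounding.* Let $T$ be the number of groups of identical agents. Multiply all multiplicities by $4TZ$ and round down, which loses at most $TZ$ in saving. A solution of the selection problem now saves at least $4TZC-TZ$. Every other regular set saves at most $4TZC-2TZ$.

*Guards.* It remains to force regularity. Let $M_1$ be one more than $Z$ times the number of agents so far. For each zone $z$, add $M_1$ pairs of agents. One agent of a pair goes from the first vertex of pin $z-1$ to the last candidate of $z$. The other goes from the first candidate of $z$ to the last vertex of pin $z+1$.

Suppose that all pin vertices are stops. If $z$ contains exactly one stop, a pair saves $Q(\eta_{z+1}-\eta_{z-1})+1\ge2Q+1$, regardless of the candidate. With more stops it saves at most $2N$ more, and with none it saves $2$. An irregular set that contains all pin vertices has an empty zone. Compared with a regular set, it therefore loses at least $M_1(2Q-1-2NK)\ge M_1$ on the guards. The earlier agents cannot make up for this.

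Finally, let $M_2$ be one more than $Z$ times the current number of agents. Add $M_2$ agents between the two vertices of each pin. These save $1$ each if both vertices are stops, and $0$ otherwise.

Now every optimal set for $g_{\text{time}}$ is regular. The agents added in the last two steps save the same amount on all regular sets, so the optimum decides the selection problem. Every agent has a pin vertex in its interval, so $f_{\text{time}}=g_{\text{time}}$ on regular sets. As $f_{\text{time}}\ge g_{\text{time}}$ in general, the two optima agree. All weights and multiplicities are polynomially bounded. ∎

Let $H$ be bipartite with sides $V_1,V_2$. A skeleton *represents* $H$ if its zones and links are as follows. Each vertex has a *wire*, which is a directed path of links. Each edge $e=uv$ with $u\in V_1$ has one *check zone*, with a link from the wire of $u$ and a link to the wire of $v$. If wire zones get the candidates $(a,a)$ for $a\in[N]$ and the check zone of $e$ gets the candidates $C_e$, then the selection problem is exactly $\mathrm{CSP}(H)$.

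We verify links with the following rule. Let $p,p+1\in[i,j]$ be pins such that all heights in $[i,j]$ lie between $\eta_{p+1}$ and $\eta_p>\eta_{p+1}$, strictly so for zones. Define the *level* of an item $x$ as $\eta_p-\eta_x$ if $x\le p$, and as $\eta_x-\eta_{p+1}$ otherwise.

> **Level rule.** If a zone $x$ has a larger level than all other items of $[i,j]$, then every best ride in $[i,j]$ goes from $x$ to a pin if $x<p$, and from a pin to $x$ if $x>p$.

Indeed, a ride that starts at or before $p$ gains at most the level of its start, with equality only if it ends at height $\eta_p$. Any other ride gains at most the level of its end, with equality only if it starts at height $\eta_{p+1}$. These bounds are attained by the rides to $p$ and from $p+1$.

**Lemma 8.** *Every 3-monotone graph with $m\ge2$ vertices is represented by a skeleton with one profile and $O(m\log m)$ items.*

*Proof.* The wires occupy positions $0,\dots,m-1$. A *slope* on $[l,r]$ consists of pins at heights $10l,10(l+1),\dots,10(r+1)$. Between the pins at $10t$ and $10t+10$ lies the zone for position $t$, at height $10t+4$.

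A *fold* consists of two copies of this slope. Zones have sign $+1$ on the first copy and $-1$ on the second. We link position $t$ of the first copy to position $l+r-t$ of the second. With respect to the two pins where the copies meet, these zones have levels $10(r-t)+6$ and $10(r-t)+4$. All items between them have level at most $10(r-t)$, so the link is valid.

For a partition of the positions into intervals, an *ordinary block* is the concatenation of their folds in increasing order.

A *check block* is a single fold on $[0,m-1]$ with two changes. First, the zones of the first slope have heights $10t+2$. Second, it checks a set of disjoint edges $e=uv$ whose wires enter at adjacent positions $t$ and $t+1$. For such an edge, put $t'=m-1-t$. On the second slope, replace the pin at height $10t'$ by a pin at $10t'-3$, the check zone $e$ at $10t'+1$, and a pin at $10t'+2$.

Write $u,v$ for the wire zones on the first slope and $u',v'$ for those on the second. After subtracting $10t'$, the levels in path order are:

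| $u$ | pin | $v$ | pin | $\cdots$ | $v'$ | pin | $e$ | pin | $u'$ |
|---|---|---|---|---|---|---|---|---|---|
| $8$ | $0$ | $-2$ | $-10$ | $\le-10$ | $-6$ | $-3$ | $1$ | $2$ | $4$ |

By the level rule, the links $u\to u'$, $v\to v'$, $u\to e$, and $e\to v$ are valid. The links of unchecked wires are valid as before.

We concatenate blocks so that no two check blocks are adjacent. Position $t$ on the second slopes of a block is linked to position $t'=m-1-t$ on the first slopes of the next block. Consider levels with respect to the two pins where the blocks meet. The first zone of this link has level $10t'+6$.

- If the next block is ordinary, the second zone has level $10t'+4$, and all items in between have level at most $10t'+3$.
- If the next block is a check block, the second zone has level $10t'+2$. The earlier block is then ordinary, so all items in between have level at most $10t'$.

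Hence these links are valid too.

A *round* partitions the positions into intervals and reverses each of them. Passing from one block to the next reverses all positions. So a round is realized by its ordinary block followed by the ordinary block of singletons, while a check block and the passage after it leave the order unchanged.

For each of the three matchings, there is an interleaving of the ordered sides $V_1,V_2$ in which each matched $u\in V_1$ directly precedes its partner. Any interleaving can be turned into the order $V_1V_2$ in $2\lceil\log m\rceil$ rounds. To do so, treat both halves recursively and in parallel. This gives $X_1Y_1X_2Y_2$ with $X_i\subseteq V_1$ and $Y_i\subseteq V_2$. Then exchange $Y_1$ and $X_2$ by first reversing each of them and then reversing their union.

Rounds are their own inverses, so $4\lceil\log m\rceil$ rounds lead from any interleaving to any other. Thus three check blocks and $O(\log m)$ ordinary blocks suffice. Each block has $O(m)$ items. ∎

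A second profile lets the two sides travel independently, which removes the logarithmic factor.

**Lemma 9.** *Every 3-monotone graph with $m$ vertices is represented by a skeleton with two profiles and $O(m)$ items.*

*Proof.* Let $E_1,E_2,E_3$ be the matchings. We concatenate four sequences $S_0,\dots,S_3$. Each alternates between pins and zones, starting and ending with a pin. Within each sequence, both profiles increase strictly from $0$ to $1$. We use rational heights and scale them at the end. Zones of $S_i$ have sign $(-1)^i$.

The sequence $S_0$ has one zone per vertex, in the order $V_1V_2$. For $i\ge1$, the sequence $S_i$ has one zone per vertex and one per edge of $E_i$. Write $x$ and $x'$ for the zones of a vertex in $S_{i-1}$ and $S_i$. Each side appears in $S_i$ in the reverse of its order in $S_{i-1}$. For $e=uv\in E_i$ with $u\in V_1$, the zones $v',e,u'$ are consecutive zones in this order. This is possible because $E_i$ is order-preserving.

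Consider levels with respect to the pins where $S_{i-1}$ and $S_i$ meet. On $S_i$, level equals height. The *window* of a zone $x$ of $S_{i-1}$ is the open interval between its level and that of the following pin. Windows are disjoint, and later zones have lower windows.

- In the first profile, place $u'$ in the window of $u$ for each $u\in V_1$. If $e=uv\in E_i$, place $e$ there as well, below $u'$.
- In the second profile, place $v'$ in the window of $v$ for each $v\in V_2$. If $e=uv\in E_i$, place the pin between $v'$ and $e$ there as well, above $v'$. Place $e$ strictly between the levels of $v$ and of the pin before $v$.

These prescriptions agree with the order of $S_i$, so they extend to strictly increasing heights. By the level rule, $u\to u'$ and $u\to e$ are valid in the first profile, while $v\to v'$ and $e\to v$ are valid in the second. ∎

*Proof of Theorem 6.* Let $H$ be a graph from (F3) with $m$ vertices. We first check that $\mathrm{tw}(H)=\Omega(m)$. There is a set $X$ of at most $\mathrm{tw}(H)+1$ vertices such that each component of $H-X$ contains at most half of $V_1$ [8]. Apply expansion to the $V_1$-part of every component and sum. Since degrees are at most three,
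$$(1+\epsilon)(m/2-|X|)\le m/2+3|X|,$$
and so $|X|=\Omega(m)$.

For fixed $H$, Lemmas 7 to 9 reduce $\mathrm{CSP}(H)$ to MBSP in time $O(N^c)$, where $c$ is an absolute constant. We have $k\ge m$ in both cases, with $k=O(m\log m)$ for unit weights and $k=O(m)$ for two weight functions. An algorithm as in (a) or (b) would thus solve $\mathrm{CSP}(H)$ with exponent $o(m/\log m)$. For sufficiently large $H$, this contradicts (F2). ∎

The same reductions show that exponent $o(k/\log k)$ for unit weights, or $o(k)$ for two weight functions, would solve $\mathrm{CSP}(H)$ on these graphs with exponent $o(\mathrm{tw}(H))$. They also show, without any complexity assumption, that Lemma 5(a) is tight.

**Proposition 10.** *For infinitely many $k$, there is a generic $y\in\mathbb R^k$ such that $H_{P_y}$ has treewidth $\Omega(k/\log k)$.*

*Proof.* Apply Lemma 8 to an $m$-vertex graph $H$ from (F3), and let $y$ be a small generic perturbation of the profile. Again let $G(i,j)$ be the best gain in $[i,j]$. For a link $z\to z'$ with $z<z'$, validity gives
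$$G(z,z')=G(z,z'-1)\qquad\text{and}\qquad G(z+1,z')>G(z+1,z'-1).$$
Hence $[z,z']$ is critical. The case $z'<z$ is symmetric. So every link is an edge of $H_{P_y}$, and $H$ is a minor of $H_{P_y}$. The claim follows from $k=O(m\log m)$ and $\mathrm{tw}(H)=\Omega(m)$. ∎

## 5 Conclusion

On paths, consistent walking costs lower the exponent for minimizing travel time to $O(k/\log k)$, and ETH permits at most one further logarithmic factor. Any strengthening of (F2) for 3-monotone graphs would carry over to Theorem 6.

Our algorithm uses the fact that the order of the stops on a path is known. It would be interesting to know whether a sublinear exponent is also possible on cycles or on trees with a bounded number of leaves, where this order must be chosen as well.
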